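# Flow SAGA: Self-Correcting SAGA with Three Memory Accesses

Claude

*Autonomous unpublished manuscript*

## Abstract

SAGA and its lock-free implementation ASAGA reach the optimum only if a stored average agrees exactly with a table of past gradients. One lost write can break this agreement and move the limit permanently. We ask how many memory cells an iteration must access to converge at the SAGA rate from *any* memory content. For linear methods with a fixed access pattern, the answer is three per coordinate. Our algorithm, Flow SAGA, stores a flow on a cubic expander and uses neither an average nor a full gradient. In the "after read" model it achieves a linear speedup with no atomic update of its table, and with no atomic update at all on sufficiently sparse problems. Conversely, a self-correcting linear method that accesses two cells, as SAGA does, is slower by a factor of order $n$, up to logarithms.

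## 1 Introduction

We study the finite-sum problem
$$\min_{x\in\mathbb R^d} f(x),\qquad f(x):=\frac1n\sum_{i=1}^n f_i(x),$$
with convex, $L$-smooth factors $f_i$ and a $\mu$-strongly convex average. Write $\kappa:=L/\mu$ and let $x^*$ be the minimizer. SAGA (Defazio et al., 2014) solves this problem in $O((n+\kappa)\log(1/\epsilon))$ iterations by keeping a table $(\alpha_i)$ of past gradients. It has no epochs, which allowed Leblond et al. (2017) to turn it into a parallel method without barriers, ASAGA.

That paper gives two algorithms. The analyzed one recomputes the table average $\bar\alpha$ at every iteration. It converges from any memory content, but reads $n$ table entries per coordinate. The implemented one stores $\bar\alpha$ and accesses only two entries, but relies on the invariant $\bar\alpha=\frac1n\sum_i\alpha_i$. The authors report that it stalls unless its writes use compare-and-swap.

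We call a method *self-correcting* if it converges to $x^*$ from every initial memory content. Such a method recovers from any transient fault. Our question is: **between two and $n$, how many accesses does a self-correcting method need in order to match SAGA?**

**Contributions.** Section 2 introduces Flow SAGA, which accesses three table cells per active coordinate. It is unbiased for every memory content and has the SAGA rate up to a universal constant (Theorem 1).

Section 3 analyzes its asynchronous version, in which cores overwrite the table with plain stores. For overlap $\tau$ and sparsity $\Delta$, we obtain a linear speedup when $\tau\le cn$ and $\tau=O(\Delta^{-1}\max\{1,n/\kappa\})$, where $c$ is a universal constant. If $\tau\le c/(\kappa\Delta^2)$, the parameter vector may be written with plain stores too (Theorem 2).

Section 4 characterizes the access patterns that admit a self-correcting linear method, biased or not (Theorem 4). No choice of coefficients makes SAGA's pattern self-correcting. The two-cell methods that are self-correcting have rate factor $\tilde O(1/n^2)$ on problems where three cells give $\Omega(1/n)$.

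**Related Work.** Our setting is that of Leblond et al. (2017, 2018), which builds on the perturbed iterates of Mania et al. (2017). Later lock-free methods retain either a table average (Pedregosa et al., 2017) or a synchronized full gradient (Zhou et al., 2021). Hofmann et al. (2015) and Davis (2016) place a graph on the factors, but use it to choose which entries to refresh and keep the average. Zhao et al. (2017) study SGD and SVRG under a probabilistic model of overwriting.

Recovery from arbitrary states is the self-stabilization of Dijkstra (1974). Replacing a conserved sum by edge flows is the idea of Flow Updating for network averaging (Jesus et al., 2009; Almeida et al., 2011). The closest work in optimization is that of Donato Ridgley et al. (2021), who remove an invariant from decentralized first-order methods and explain the obstruction through observability. Their methods are synchronous and keep one copy of $x$ per agent. We use one shared $x$ and one gradient per iteration, and the graph serves only to lay out the table.

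Our table update is a randomized Kaczmarz step (Strohmer and Vershynin, 2009), and the serial proof follows Hofmann et al. (2015). The lower bound uses a propagation argument of the kind found in Scaman et al. (2017). In our case the slow network is not given, and we must show that self-correction forces it.

**Notation.** The set $S_i$ contains all coordinates on which $f_i'$ can be nonzero. We let $I_v:=\{i:v\in S_i\}$ and $\Delta:=\max_v|I_v|/n$. We write $[x]_v$ for a coordinate and $[x]_S$ for a restriction. A *cell* holds one real number. Matrix norms are spectral, and $|A|$ is the entrywise absolute value of $A$. A family $u=(u_i)_{i=1}^n$ with $u_i$ supported on $S_i$ is *balanced* if $\sum_iu_i=0$, and $\|u\|^2:=\sum_i\|u_i\|^2$.

## 2 Flow SAGA

**Sparse SAGA Algorithm.** The serial method behind ASAGA draws $i$ uniformly and performs
$$x^+=x-\gamma\big(f_i'(x)-\alpha_i+D_i\bar\alpha\big),\qquad \alpha_i^+=f_i'(x),\qquad \bar\alpha^+=\bar\alpha+\tfrac1n(\alpha_i^+-\alpha_i).$$
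Here $D_i$ is diagonal, with entry $n/|I_v|$ for $v\in S_i$ and zero elsewhere.

**Motivation for a Variant.** These updates conserve $u:=\bar\alpha-\frac1n\sum_i\alpha_i$. Suppose a fault makes $u$ nonzero. The subsequent iterates are then exactly those of fault-free Sparse SAGA on the factors $f_i+\langle D_iu,\cdot\rangle$ with table $\alpha_i+D_iu$. They converge to the minimizer of $f+\langle u,\cdot\rangle$, which is not $x^*$.

The purpose of $\bar\alpha$ is to make the control variates $\alpha_i-D_i\bar\alpha$ balanced. We instead store the control variates in a form that is always balanced.

**Flow SAGA Algorithm.** For each coordinate $v$, fix a loopless multigraph on $I_v$ with degrees at most three, and orient its edges arbitrarily. The table $z$ has one cell per edge of each graph. Define $B_iz\in\mathbb R^d$, supported on $S_i$, by
$$[B_iz]_v:=\frac1{\sqrt3}\Big(\sum_{c\text{ leaving }i}[z]_c-\sum_{c\text{ entering }i}[z]_c\Big),$$
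where $c$ ranges over the edges of the graph for $v$. Write $Bz:=(B_iz)_{i=1}^n$. An iteration draws $i$ uniformly and performs
$$g=f_i'(x)-B_iz,\qquad x^+=x-\gamma g,\qquad z^+=z+\omega B_i^\top g, \tag{1}$$
with a relaxation parameter $\omega\in(0,1]$. It accesses at most three table cells for each $v\in S_i$.

We use the following properties of $B$:
$$\sum_iB_i=0,\qquad \|B_i\|\le1,\qquad \|B^\top u\|^2\ge\lambda\|u\|^2\ \text{ for all balanced }u, \tag{2}$$
where $\lambda\in(0,1]$. The first holds because each edge leaves one factor and enters another. It makes $g$ unbiased for every $z$. The third is expansion. Appendix A.1 shows that $\lambda=1/75$ is attainable for every support pattern.

**Convergence Result for (Serial) Flow SAGA.** The family $g^*:=(f_i'(x^*))_i$ is balanced. By (2), the range of $B$ is the space of balanced families, so $Z^*:=\{z:Bz=g^*\}$ is nonempty. Let
$$V_t:=\|x_t-x^*\|^2+3\gamma^2\operatorname{dist}(z_t,Z^*)^2.$$

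**Theorem 1.** *Let $B$ satisfy (2), let $\omega=1$, and let $\gamma=\frac a{5L}$ with $0<a\le1$. Put $\rho:=\min\{\frac\lambda{3n},\frac a{5\kappa}\}$. The following hold for every $(x_0,z_0)$.*

1. *$\mathbb EV_t\le(1-\rho)^tV_0$.*
2. *If each scalar write takes effect with probability $p$, conditionally on the past and the current sample, then $\mathbb EV_t\le(1-p\rho)^tV_0$.*
3. *Suppose instead that after each iteration the memory receives an additive error $(\xi^x,\xi^z)$, chosen without knowledge of later samples, with $\mathbb E[\|\xi^x\|^2+3\gamma^2\|\xi^z\|^2]\le\sigma^2$. Then $\mathbb EV_t\le(1-\rho/2)^tV_0+6\sigma^2/\rho^2$.*

The step sizes are those of Leblond et al. (2017, Theorem 1), whose rate factor is $\min\{\frac1{5n},\frac a{5\kappa}\}$. By parts 2 and 3, randomly lost writes only slow the method down, and the effect of rounding errors stays bounded over time.

**Comparison with Recomputation.** One can also repair $\bar\alpha$ by a periodic pass over the table, or switch to SVRG. Both options bring back a coordinated pass, which ASAGA was designed to avoid. A binary tree of partial sums needs $\Theta(\log n)$ accesses per coordinate. Flow SAGA needs three, and each of its table cells is used by only two factors.

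The cost is storage. The table has up to $\frac32\sum_i|S_i|$ cells, which matches SAGA for general factors up to a constant. For linear predictors it is of the size of the data, whereas SAGA needs only $n+d$ scalars.

## 3 Asynchronous Parallel Flow SAGA

The cores share $x$ and $z$, whose initial content is arbitrary. Each core repeats Algorithm 1.

> **Algorithm 1 (one iteration of asynchronous Flow SAGA)**
> 1. Obtain a uniform sample $i$ and inconsistent reads $\hat x,\hat z$. Only $[\hat x]_{S_i}$ and the edges incident to $i$ are used.
> 2. Compute $g=f_i'(\hat x)-B_i\hat z$.
> 3. For each edge $c$ incident to $i$, store $[\hat z+\omega B_i^\top g]_c$ in $[z]_c$.
> 4. For each $v\in S_i$, either add $-\gamma[g]_v$ to $[x]_v$ atomically (**variant A**), or store $[\hat x-\gamma g]_v$ in $[x]_v$ (**variant B**).

Variant B uses only ordinary reads and writes of single cells.

### 3.1 Analysis setup

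We adopt the "after read" labeling of Leblond et al. (2017), which numbers the iterations in the order in which their reads finish. Read $t$ therefore sees only writes with smaller labels. Let $\mathcal F_t$ be the history up to the end of read $t$, including $i_0,\dots,i_{t-1}$. We keep two hypotheses of that paper.

**Assumption 1 (independence).** *The vectors $\hat x_t,\hat z_t$ are $\mathcal F_t$-measurable, and $i_t$ is uniform and independent of $\mathcal F_t$.*

This can be enforced by reading everything before sampling. It also holds with sparse reads if sampling and reading form one instantaneous step. It can fail for sparse reads that interleave with writes, a limitation we inherit from the framework.

**Assumption 2 (bounded overlaps).** *Iteration $u$ finishes writing before any iteration $t\ge u+\tau+1$ begins reading.*

The writes may otherwise arrive in any order, and this order may depend on the samples already drawn.

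### 3.2 On the difficulty of overwritten updates

With atomic additions, a read differs from the sum of all earlier updates only by the last $\tau$ of them. With plain stores, an update can disappear forever. This is harmless for the table of the analyzed ASAGA, where each entry is a single gradient. Our cells accumulate increments, however, and the scheduler can use the samples to choose which increments survive.

We therefore build the virtual iterate from the increments that *eventually* survive. It depends on the future, so we cannot condition on it. We show that it lies within an $\mathcal F_t$-measurable distance of read $t$ in each cell, which suffices when the potential couples each cell to only a few others.

### 3.3 Convergence and speedup results

**Theorem 2 (Convergence with plain stores).** *Suppose that Assumptions 1 and 2 hold with $\tau\le\lambda n/1600$. For variant B, suppose also that $\tau\kappa\Delta^2\le\lambda/1600$. Take*
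$$\omega=\frac\lambda{250},\qquad \gamma=\frac aL,\qquad 0<a\le a^*(\tau):=\frac{\lambda}{600(1+\tau\Delta)}.$$
*Then, from every initial content $(x_0,z_0)$,*
$$\mathbb Ef(\hat x_t)-f(x^*)\le(1-\rho)^t\,\tilde C_0,$$
*where*
$$\rho:=\min\Big\{\frac{\lambda^2}{2000n},\frac a{4\kappa}\Big\},\qquad \tilde C_0:=\frac2\gamma\|x_0-x^*\|^2+\frac{50}{\lambda L}\|Bz_0-g^*\|^2.$$

In particular, all cores may be killed in the middle of their writes and restarted on whatever the memory holds. We have not optimized the constants.

With $\lambda=1/75$ and $a=a^*(\tau)$ we get $1/\rho=O(n+\kappa+\kappa\tau\Delta)$, which gives the following.

**Corollary 3 (Speedup condition).** *There is a universal $c>0$ such that Algorithm 1 has the serial rate factor $\Omega(\min\{1/n,1/\kappa\})$ in these cases:*

- *variant A, if $\tau\le cn$ and $\tau=O(\Delta^{-1}\max\{1,n/\kappa\})$;*
- *variant B, if $\tau\le c/(\kappa\Delta^2)$.*

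The second case uses $1/(\kappa\Delta^2)\le1/\Delta\le n$, which follows from (5) below. For example, suppose each feature occurs in $O(1)$ factors and $\kappa=O(n)$. Then an overlap proportional to $n$ is tolerated without any compare-and-swap.

**Comparison to related work.**

- The algorithm analyzed by Leblond et al. (2017, 2018) sums the whole table at every iteration. Their proof does not cover a stored average, which can bias the update. Theorem 2 covers the three-cell estimator itself.
- Their speedup condition, shared by the accelerated method of Zhou et al. (2021), has $\Delta^{-1/2}$ where ours has $\Delta^{-1}$. Stich et al. (2021) obtained the latter scaling for delayed SGD.
- These analyses of ASAGA and accelerated SVRG assume atomic additions on $x$. Variant B does not.

### 3.4 Proof outline

The full proof is in Appendix B.

- Lemma 1 is a perturbed iterate inequality for any block of cells written with plain stores.
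- Lemma 2 applies it to $\|Bz-g^*\|^2$. Expansion then bounds the second moments of the updates by the suboptimalities.
- For variant B, we apply Lemma 1 again, to $\|x-x^*\|^2$. For variant A, we use the usual virtual iterate and bound its error in Lemma 3.

## 4 Lower bounds

We take $d=1$, with $S_i=\{1\}$ for all $i$.

**Definition 1 (Linear memory method).** *The state consists of $x\in\mathbb R$ and a table $z\in\mathbb R^m$. Factor $i$ has a fixed set $M_i$ of table cells. An iteration draws $i$ uniformly and changes $x$ and $[z]_{M_i}$ by amounts that are linear functions of $(f_i'(x),[z]_{M_i})$. The coefficients may depend on $i,n,L,\mu$, but not on time. It is a $k$-cell method if $|M_i|\le k$ for all $i$.*

Stores are allowed, since the old content of a cell is among the inputs. SAG and SAGA are 2-cell methods, the analyzed ASAGA run serially is an $n$-cell method, and (1) is a 3-cell method. We assume neither that the updates are unbiased nor that the table converges.

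For $b\in\mathbb R^n$, let $\mathcal P(b)$ be the problem
$$f_1(x)=\tfrac12x^2+b_1x,\qquad f_i(x)=b_ix\quad(i\ge2).$$
It has $L=1$, $\kappa=n$ and $x^*=-\sum_ib_i$. In this section we only require a self-correcting method to satisfy $x_t\to x^*$ in probability on every $\mathcal P(b)$, from every $(x_0,z_0)$.

**Theorem 4 (Two cells are not enough).** *Let $n\ge12$.*

1. *A pattern $(M_i)$ admits a self-correcting method if and only if some $B\in\mathbb R^{n\times m}$ has row $i$ supported on $M_i$ for every $i$, and has range $\{b:\sum_ib_i=0\}$. In that case at least $n-1$ cells are each accessed by two or more factors.*
2. *For every self-correcting 2-cell method there is a basis vector $e_j$ with the following property. Suppose that $\mathbb E(x_t-x^*)^2\le C(1-\rho)^t$ for all $t$, both on $\mathcal P(0)$ from $(x_0,z_0)=(1,0)$ and on $\mathcal P(e_j)$ from $(0,0)$. Then, with $T:=\lfloor n(n-1)/64\rfloor$,*
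$$\rho\le\frac{2\log(6CT)}{T-1}=O\Big(\frac{\log(Cn)}{n^2}\Big).$$

Part 1 rules out 1-cell methods, which have fewer than $2(n-1)$ accesses in total. It also rules out private table entries combined with fewer than $n-1$ shared aggregates. Damping $\bar\alpha$, adding momentum or keeping a few checksums therefore cannot make SAGA self-correcting within this class.

Self-correcting 2-cell methods do exist, for instance flows on a path. Part 2 shows that all of them are slow even on fault-free runs from a zero table. On the same two runs, Theorem 1 gives Flow SAGA $C=19$ and $\rho=1/(225n)$.

The proof is in Appendix C. It first shows that the states which keep $x$ at rest are described by equations that each involve one factor. Self-correction forces these equations to imply $\sum_if_i'(x)=0$, which produces $B$. With two cells per factor, the pattern must then be nearly a path, and information needs order $n^2$ iterations to cross it.

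## 5 Conclusions and future work

SAGA's average can be removed at the price of one more memory access per coordinate, and within Definition 1 this extra access is necessary. The resulting method recovers from arbitrary memory content and keeps a linear speedup when its table is written with plain stores.

Several questions remain. Theorem 2 relies on Assumption 1, and its guarantee for variant B does not cover dense data. Theorem 4 leaves out methods with counters, randomly chosen cells, or increments that use $x$ other than through the gradient. We do not know whether linear predictors allow the same guarantees with $O(n+d)$ cells. We report no experiments, and scattered table accesses may offset the reduced contention on real hardware.

---

**Appendix Outline:**

- Appendix A provides the graphs and proves the serial result.
- Appendix B proves the asynchronous result.
- Appendix C proves the characterization and the two-cell lower bound.

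## A Proof of Theorem 1

### A.1 Choice of the graphs

The matrix $B$ is block diagonal over the coordinates, and each block is a signed incidence matrix divided by $\sqrt3$. The rows of $B_i$ have disjoint supports and norms at most one, so $\|B_i\|\le1$. The row sums of $|B|$ are at most $\sqrt3$ and its column sums are $2/\sqrt3$. Hence
$$\|B\|^2\le\big\||B|\big\|^2\le2. \tag{3}$$

For a function $\phi$ on the vertices of a graph, let $\mathcal D(\phi)$ be the sum of its squared differences along the edges. To obtain $\lambda=1/75$, we need $\|\phi\|^2\le25\,\mathcal D(\phi)$ whenever $\phi$ sums to zero. This is trivial on a single vertex.

Marcus et al. (2015, Theorem 1.2) prove that on every even number of vertices, some union of three perfect matchings has second adjacency eigenvalue below $2\sqrt2$. Since $3-2\sqrt2>1/6$, such a graph satisfies the inequality with constant 6.

For an odd number of vertices, take this graph on one vertex fewer and subdivide an edge $\{j,k\}$ by a new vertex $w$. The energy of $\phi$ in the old graph is at most twice its energy $\mathcal D$ in the new one. If $\bar\phi$ is the mean over the old vertices, then $\sum_{i\ne w}(\phi_i-\bar\phi)^2\le12\mathcal D$, and
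$$(\phi_w-\bar\phi)^2\le\sum_{i\in\{j,k\}}\big[(\phi_i-\bar\phi)^2+(\phi_w-\phi_i)^2\big]\le13\mathcal D.$$
For $\phi$ of sum zero, $\|\phi\|^2\le\sum_i(\phi_i-\bar\phi)^2\le25\mathcal D$, as required.

### A.2 Basic inequalities

Define
$$e(x):=f(x)-f(x^*),\qquad h_i(x):=f_i'(x)-f_i'(x^*),\qquad r(z):=Bz-g^*.$$
The update direction is $g=h_i-r_i$, and $r$ is balanced. Smoothness and strong convexity give the standard bounds
$$\tfrac1n\|h(x)\|^2\le2Le(x),\qquad \langle f'(x),x-x^*\rangle\ge e(x)+\tfrac\mu2\|x-x^*\|^2. \tag{4}$$

Since $[f'(x)]_v=\frac1n\sum_{i\in I_v}[h_i(x)]_v$, Cauchy–Schwarz gives $\|f'(x)\|^2\le\frac\Delta n\|h(x)\|^2$. Together with strong convexity, this yields
$$2\mu e(x)\le\|f'(x)\|^2\le2\Delta Le(x),\qquad\text{and so}\qquad\kappa\Delta\ge1. \tag{5}$$

### A.3 Lyapunov function

Let $z^*$ be the projection of $z$ onto $Z^*$. By (2), the nonzero singular values of $B$ are at least $\sqrt\lambda$, so $\|r\|^2\ge\lambda\|z-z^*\|^2$. Using $B_i(z-z^*)=r_i$ and $\|B_i\|\le1$,
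$$\|z^+-z^*\|^2\le\|z-z^*\|^2+2\langle r_i,g\rangle+\|g\|^2=\|z-z^*\|^2+\|h_i\|^2-\|r_i\|^2.$$

Let $\mathbf E$ average over $i$. Unbiasedness and (4) give
$$\mathbf E\|x^+-x^*\|^2\le(1-\gamma\mu)\|x-x^*\|^2-2\gamma e(x)+\tfrac{2\gamma^2}n\big(\|h\|^2+\|r\|^2\big).$$

Put $\tilde V:=\|x^+-x^*\|^2+3\gamma^2\|z^+-z^*\|^2$, which is at least $V^+$. Combining the two displays,
$$\mathbf E\tilde V\le V-\gamma\mu\|x-x^*\|^2-\tfrac{\gamma^2}n\|r\|^2+(10\gamma^2L-2\gamma)e(x)\le(1-\rho)V.$$
This proves part 1.

For part 2, note that $\tilde V$ is a sum over cells. Each cell takes its new value with probability $p$ and keeps its old one otherwise. The expected potential is therefore at most $(1-p)V+p\,\mathbf E\tilde V\le(1-p\rho)V$.

For part 3, $\sqrt V$ is 1-Lipschitz for the norm $(\|\xi^x\|^2+3\gamma^2\|\xi^z\|^2)^{1/2}$. Young's inequality gives
$$\mathbb EV_{t+1}\le(1+\tfrac\rho2)(1-\rho)\mathbb EV_t+(1+\tfrac2\rho)\sigma^2\le(1-\tfrac\rho2)\mathbb EV_t+\tfrac{3\sigma^2}\rho.$$
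Unrolling this recursion finishes the proof. ∎

## B Proof of Theorem 2

### B.1 Weighted sums

Fix a horizon $T$, let $\theta:=1/(1-\rho)$, and define
$$\mathsf S[X_t]:=\sum_{t=0}^{T-1}\theta^t\,\mathbb EX_t.$$
Negative labels are omitted from all sums. Every value read is the initial content plus a subset of the earlier increments. By induction, all quantities below are thus bounded for fixed $T$.

The hypotheses give $\rho\tau\le1/32$, so $\theta^{2\tau}\le2$ by Bernoulli's inequality. For $X_t\ge0$ we have
$$\mathsf S\Big[\sum_{u=t-\tau}^{t-1}X_u\Big]\le2\tau\,\mathsf S[X_t],\qquad 0\le\mathbb EX_0+\rho\,\mathsf S[X_t]+\mathsf S[X_{t+1}-X_t]. \tag{6}$$
The second inequality is summation by parts, using $\theta^t-\theta^{t-1}=\rho\theta^t$.

### B.2 An inequality for plain stores

Consider a block $y$ of cells with initial content $y_0$. Iteration $t$ stores $[\hat y_t+\delta_t]_c$ in each cell $c$ of a set $W_t$ determined by $i_t$. The increment $\delta_t$ is $\mathcal F_{t+1}$-measurable and supported on $W_t$. Suppose that $\mathbb P(c\in W_t)\le\pi$ for every $c$.

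**Lemma 1.** *Let $\Phi(y):=\|Ay-b\|^2$ with $\||A|\|^2\le\Lambda$, and let $q_t:=A^\top(A\hat y_t-b)$. If $\tau\pi\le1/16$, then*
$$0\le\Phi(y_0)+2\rho\,\mathsf S[\Phi(\hat y_t)]+2\,\mathsf S[\langle q_t,\delta_t\rangle]+7\Lambda\,\mathsf S[\|\delta_t\|^2]+5\pi\sqrt{\tau\,\mathsf S[\|\delta_t\|^2]\,\mathsf S[\|q_t\|^2]}.$$

*Proof.* **The virtual iterate.** Fix a cell $c$, and call $u$ a *writer* if $c\in W_u$. Split the writers into *bursts*, the maximal runs in which consecutive labels differ by at most $2\tau$. A burst continues past a given writer with conditional probability at most $2\tau\pi\le1/8$, so all bursts are almost surely finite. By Assumption 2, each burst ends before the next begins reading.

Every stored value equals the value its writer read, plus that writer's increment. Trace the final value of a burst back through these reads. It equals the content before the burst plus the increments of some of its writers. Set $[\chi_u]_c=1$ for these writers and $[\chi_u]_c=0$ otherwise, and define
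$$[y_{t+1}]_c:=[y_t]_c+[\chi_t]_c[\delta_t]_c.$$

Let $W_t^\times\subseteq W_t$ be the set of cells that have another writer in $[t-\tau,t+\tau]$. If $c\in W_t\setminus W_t^\times$, then all earlier writers finish before $t$ starts, and all later ones start after $t$ finishes. Every later value of $c$ then descends from the store of $t$, so $[\chi_t]_c=1$.

**An adapted envelope.** At most one burst has a writer in $[t-2\tau,t-1]$. Let $K_t(c)$ be the set of its writers with label below $t$, or the empty set if there is no such burst. The vector $R_t$ given by
$$[R_t]_c:=\sum_{u\in K_t(c)}|[\delta_u]_c|$$
is $\mathcal F_t$-measurable.

Let $t-\tau\le s\le t$. The writers below $t$ and outside $K_t(c)$ form complete bursts. Their labels are at most $t-2\tau-1$, so they finish before read $s$ begins. Thus $[\hat y_s]_c$ and $[y_t]_c$ each equal the content left by those bursts plus a subset sum of the increments in $K_t(c)$. Entrywise,
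$$|y_t-\hat y_t|\le R_t,\qquad|\hat y_s-\hat y_t|\le R_t\quad(t-\tau\le s\le t). \tag{7}$$

**Size of the envelope.** Rank the elements of $K_t(c)$ from the latest, which has rank one. If $\ell_u$ is the rank of $u$, Cauchy–Schwarz gives
$$[R_t]_c^2\le\sum_{u\in K_t(c)}2^{\ell_u}[\delta_u]_c^2.$$
A writer $u$ has rank $\ell$ for at most $2\tau$ values of $t$. These satisfy $t-u\le2\tau\ell$, so $\theta^{t-u}\le2^\ell$. Reaching rank $\ell$ requires $\ell-1$ successors in the burst, which has probability at most $8^{1-\ell}$ given $\mathcal F_{u+1}$. Writing $N:=\mathsf S[\|\delta_t\|^2]$, we obtain
$$\mathsf S[\|R_t\|^2]\le N\sum_{\ell\ge1}2\tau\,4^\ell\,8^{1-\ell}=16\tau N. \tag{8}$$

**One step of the potential.** Let $R'_t:=|A|^\top|A|R_t$. By (7), $A^\top(Ay_t-b)$ differs from $q_t$ by at most $R_t'$ in each entry. Expanding the square gives, on every sample path,
$$\Phi(y_{t+1})-\Phi(y_t)\le2\langle q_t,\delta_t\rangle+\Lambda\|\delta_t\|^2+2\|\delta_t\|\Big(\|[R'_t]_{W_t}\|+\|[q_t]_{W_t^\times}\|\Big). \tag{9}$$
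Since $R'_t$ is $\mathcal F_t$-measurable, (8) yields
$$\mathsf S[\|[R'_t]_{W_t}\|^2]\le\pi\,\mathsf S[\|R_t'\|^2]\le16\tau\pi\Lambda^2N\le\Lambda^2N. \tag{10}$$

We bound $\mathbb E\|[q_t]_{W_t^\times}\|^2$ in two parts. Given $\mathcal F_t$, a cell is written at $t$ and again in $(t,t+\tau]$ with probability at most $\tau\pi^2$. Such cells contribute at most $\tau\pi^2\mathbb E\|q_t\|^2$.

The event that $c$ has a writer in $[t-\tau,t)$ belongs to $\mathcal F_t$. On this event, (7) gives
$$[q_t]_c^2\le2[R_t']_c^2+2\sum_{s=t-\tau}^{t-1}\mathbf 1_{\{c\in W_s\}}[q_s]_c^2.$$
We average over $i_t$, and then over $i_s$ in each summand. These cells contribute at most
$$2\pi\,\mathbb E\|R_t'\|^2+2\pi^2\sum_{s=t-\tau}^{t-1}\mathbb E\|q_s\|^2.$$
Summing the two parts with (6) and (10),
$$\mathsf S[\|[q_t]_{W_t^\times}\|^2]\le5\tau\pi^2\,\mathsf S[\|q_t\|^2]+2\Lambda^2N. \tag{11}$$

**Summation.** Apply $\mathsf S$ to (9), and use Cauchy–Schwarz with (10) and (11):
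$$\mathsf S[\Phi(y_{t+1})-\Phi(y_t)]\le2\,\mathsf S[\langle q_t,\delta_t\rangle]+(3+2\sqrt2)\Lambda N+2\sqrt5\,\pi\sqrt{\tau N\,\mathsf S[\|q_t\|^2]}.$$
Moreover, (7), (8) and $\rho\tau\le1/32$ give
$$\rho\,\mathsf S[\Phi(y_t)]\le2\rho\,\mathsf S[\Phi(\hat y_t)]+\Lambda N.$$
Insert both bounds into the second inequality of (6), with $X_t=\Phi(y_t)$. The lemma follows because $4+2\sqrt2\le7$ and $2\sqrt5\le5$. ∎

### B.3 Suboptimality bound on the updates

Let $g_t$ be the direction computed by iteration $t$, and let $h_t:=h(\hat x_t)$ and $r_t:=r(\hat z_t)$ be the families at read $t$. Put
$$\mathcal E:=\mathsf S[e(\hat x_t)],\qquad G:=\mathsf S[\|g_t\|^2],\qquad\Phi_0:=\|Bz_0-g^*\|^2.$$

**Lemma 2.** $\displaystyle G\le\frac{40L}\lambda\mathcal E+\frac{2000}{\lambda^2}\Phi_0.$

*Proof.* Apply Lemma 1 to the table, with $A=B$, $b=g^*$ and $\delta_t=\omega B_{i_t}^\top g_t$. We may take $\Lambda=2$ by (3), and $\pi=2/n$ because each edge has two endpoints. Then $\tau\pi\le1/16$.

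Here $q_t=B^\top r_t$, so $\|r_t\|^2\le\|q_t\|^2/\lambda$ by (2). Assumption 1 and (3) give
$$2\,\mathbb E[\langle q_t,\delta_t\rangle\mid\mathcal F_t]=\tfrac{2\omega}n\langle q_t,B^\top h_t-q_t\rangle\le\tfrac\omega n\big(2\|h_t\|^2-\|q_t\|^2\big).$$

Let $H:=\frac1n\mathsf S[\|h_t\|^2]$ and $Q:=\frac1n\mathsf S[\|q_t\|^2]$. Using $\|\delta_t\|\le\omega\|g_t\|$ and dividing by $\omega$, Lemma 1 becomes
$$0\le\frac{\Phi_0}\omega+\frac{2\rho n}{\lambda\omega}Q+2H-Q+14\omega G+10\sqrt{\frac\tau nGQ}.$$
The last term is at most $Q/4+100\tau G/n$. Our parameters satisfy $2\rho n/(\lambda\omega)\le1/4$ and $14\omega+100\tau/n\le\lambda/8$. Therefore
$$\frac Q2\le\frac{\Phi_0}\omega+2H+\frac\lambda8G.$$

On the other hand, $G\le2H+2Q/\lambda$, so $Q/2\ge\lambda G/4-H/2$. Combining the two bounds gives $\lambda G/8\le\Phi_0/\omega+\frac52H$. It remains to use $H\le2L\mathcal E$ from (4). ∎

### B.4 Variant A

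Define $x_{t+1}:=x_t-\gamma g_t$, so that $x_t$ is $\mathcal F_t$-measurable. Put $\nu:=1+\tau\Delta$.

**Lemma 3.** $U:=\mathsf S[\|\hat x_t-x_t\|^2]\le10\gamma^2\tau\nu\,G.$

*Proof.* Atomicity gives $|[\hat x_t-x_t]_v|\le\gamma\sum_{u=t-\tau}^{t-1}|[g_u]_v|$. Fix $t$ and $v$, and let $N_u$ count the labels $s\in(u,t)$ with $v\in S_{i_s}$. The nonzero terms of the sum have distinct values of $N_u$, and $\sum_{j\ge0}\nu/(j+1+\nu)^2\le1$. By Cauchy–Schwarz,
$$[\hat x_t-x_t]_v^2\le\gamma^2\sum_{u=t-\tau}^{t-1}\frac{(N_u+1+\nu)^2}\nu[g_u]_v^2.$$
The count $N_u$ is binomial and independent of $\mathcal F_{u+1}$, with mean and variance at most $\nu-1$. Hence $\mathbb E(N_u+1+\nu)^2\le5\nu^2$. Sum over $v$ and apply (6). ∎

By (5), $2\langle\hat x_t-x_t,f'(\hat x_t)\rangle\le e(\hat x_t)+2\Delta L\|\hat x_t-x_t\|^2$. Let $X:=\mathsf S[\|\hat x_t-x^*\|^2]$. Expanding the square, and using unbiasedness and (4), we get
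$$\mathsf S\big[\|x_{t+1}-x^*\|^2-\|x_t-x^*\|^2\big]\le-\gamma\mathcal E-\gamma\mu X+2\gamma\Delta LU+\gamma^2G.$$

We also have $\rho\,\mathsf S[\|x_t-x^*\|^2]\le2\rho(X+U)$, where $2\rho\le\gamma\mu\le\gamma\Delta L$. Thus (6) gives
$$\gamma\mathcal E\le\|x_0-x^*\|^2+3\gamma\Delta LU+\gamma^2G.$$
By Lemma 3 and $\tau\Delta\le\nu$, the last two terms sum to at most $\gamma(a+30a^2\nu^2)G/L$. Since $a\nu\le\lambda/600$, we conclude that
$$\mathcal E\le\frac{\|x_0-x^*\|^2}\gamma+\frac\lambda{80L}G. \tag{12}$$

### B.5 Variant B

Apply Lemma 1 to $x$, with $A=I$, $b=x^*$, $\Lambda=1$, $\pi=\Delta$ and $\delta_t=-\gamma g_t$. This is allowed because $\tau\Delta\le\tau\kappa\Delta^2\le1/16$ by (5). With $X$ as above, unbiasedness and (4) give
$$0\le\|x_0-x^*\|^2+(2\rho-\gamma\mu)X-2\gamma\mathcal E+7\gamma^2G+5\gamma\Delta\sqrt{\tau GX}.$$
We have $2\rho\le\gamma\mu/2$ and $5\Delta\sqrt{\tau GX}\le\frac\mu2X+\frac{25\tau\Delta^2}{2\mu}G$. Hence
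$$2\mathcal E\le\frac{\|x_0-x^*\|^2}\gamma+\Big(7a+\frac{25}2\tau\kappa\Delta^2\Big)\frac GL.$$
The bracket is at most $\lambda(\frac7{600}+\frac1{128})\le\frac\lambda{40}$, so (12) holds here too.

### B.6 End of the proof

Substituting Lemma 2 into (12) gives
$$\mathcal E\le\frac{\|x_0-x^*\|^2}\gamma+\frac{\mathcal E}2+\frac{25}{\lambda L}\Phi_0.$$
Thus $\mathcal E\le\tilde C_0$ for every horizon $T$. All terms of $\mathcal E$ are nonnegative, so $\theta^t\,\mathbb Ee(\hat x_t)\le\tilde C_0$ for every $t$. ∎

## C Proof of Theorem 4

### C.1 Characterization of the access patterns

If $B$ exists, rescale it so that its rows have norm at most one. It then satisfies (2) for some $\lambda\in(0,1]$, and Theorem 1 shows that (1) is a self-correcting method with pattern $(M_i)$.

Conversely, fix a self-correcting method. Feed factor $i$ the gradient $b_i$ and the table $z$. Let $o_i(z,b)$ be the resulting increment of $x$, and let $T_i(z,b):=(z^+,b)$ record the new table. Both maps are linear. Define
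$$\mathcal O:=\operatorname{span}\{o_i\circ T_{j_s}\circ\dots\circ T_{j_1}:\ s\ge0,\ i,j_1,\dots,j_s\in\{1,\dots,n\}\},$$
and let $\mathcal N$ be the common kernel of these functionals. The gradients of $\mathcal P(b)$ at zero are the $b_i$. So $(z,b)\in\mathcal N$ exactly when the run on $\mathcal P(b)$ from $(0,z)$ keeps $x=0$ for every sample sequence.

**Step 1: $\mathcal O$ is spanned by local functionals.** Call a functional *local to $i$* if it depends only on $b_i$ and $[z]_{M_i}$. Each $o_i$ is local to $i$. If $\phi\in\mathcal O$, then
$$\phi\circ T_j=\phi+\phi\circ(T_j-\mathrm{Id}),$$
and the last term belongs to $\mathcal O$ and is local to $j$. By induction on $s$, every element of $\mathcal O$ is a sum $\sum_i\phi_i$, with $\phi_i\in\mathcal O$ local to $i$.

**Step 2: the functional $\sum_ib_i$ belongs to $\mathcal O$.** If $(z,b)\in\mathcal N$, the run from $(0,z)$ stays at zero. Self-correction forces $x^*=0$, that is, $\sum_ib_i=0$. In finite dimension, a functional that vanishes on $\mathcal N$ lies in $\mathcal O$.

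**Step 3: every $b$ of sum zero has some $z$ with $(z,b)\in\mathcal N$.** For a finite sample sequence $w$, let $\psi_w(x,z,b)$ be the iterate obtained by running $w$ on $\mathcal P(b)$ from $(x,z)$. It is linear in $(x,z,b)$. The equations $\psi_w(0,z,b)=0$ define $\mathcal N$, and finitely many of them suffice.

Take any run on $\mathcal P(b)$. It satisfies $x_t\to0$ in probability. The next $|w|$ samples equal $w$ with probability $n^{-|w|}$, independently of the past. Hence, for $\epsilon>0$,
$$n^{-|w|}\,\mathbb P(|\psi_w(x_t,z_t,b)|>\epsilon)\le\mathbb P(|x_{t+|w|}|>\epsilon)\longrightarrow0.$$
It follows that $\psi_w(0,z_t,b)\to0$ in probability. Zero is therefore in the closure of the image of the affine map $z\mapsto(\psi_w(0,z,b))_w$, taken over the finitely many $w$ above. This image is closed, which proves the claim.

**Conclusion.** By Steps 1 and 2,
$$\sum_ib_i=\sum_i(c_ib_i-B_iz)\qquad\text{for all }(z,b),$$
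where each summand belongs to $\mathcal O$ and the row $B_i$ is supported on $M_i$. Comparing coefficients gives $c_i=1$ and $\sum_iB_i=0$. For $b$ of sum zero, Step 3 provides a $z$ at which every summand vanishes, so $Bz=b$. Thus $B$ has the required range.

Its rank is $n-1$, so it has at least $n-1$ nonzero columns. Each of them sums to zero and therefore has at least two nonzero entries. This proves part 1.

### C.2 The two-cell lower bound

**The pattern is long and thin.** Call a cell *shared* if it belongs to at least two of the $M_i$. Consider the bipartite graph that joins each factor to its shared cells. It is connected, since otherwise every vector $Bz$ would sum to zero on each of two parts of the factors.

Factors have degree at most two, so there are at most $2n$ edges. There are at least $n-1$ shared cells, and hence
$$\sum_{c\text{ shared}}(\deg c-2)\le2.$$
A tree with at least two vertices has $2+\sum(\deg-2)_+$ leaves. A breadth-first tree rooted at factor 1 therefore has at most four leaves, and so at most four vertices at each depth.

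Let the *level* $\ell(i)$ be half the distance from factor 1 to factor $i$. Each level contains at most four factors, and the levels of two factors that share a cell differ by at most one. Choose $j$ of maximal level $D$. Then $D\ge(n-1)/4$.

**Splitting the run.** Run the method on $\mathcal P(e_j)$ from $(0,0)$. The gradient at step $s$ is $\mathbf 1_{\{i_s=j\}}+x_s\mathbf 1_{\{i_s=1\}}$. Feed these two summands to two copies $z'$ and $z''$ of the table, both initially zero. Let $\xi'_s$ and $\xi''_s$ be the increments of $x$ that they produce. By linearity,
$$z_s=z_s'+z_s'',\qquad x_{s+1}-x_s=\xi_s'+\xi_s''.$$

The pair $(x_s,z_s'')$ follows the method on $\mathcal P(0)$, except that $\xi_s'$ is added to $x$ at step $s$. Consequently
$$x_T=\sum_{s<T}\xi_s'Y_s, \tag{13}$$
where $Y_s$ is the iterate obtained on $\mathcal P(0)$ from $(1,0)$ with the samples $i_{s+1},\dots,i_{T-1}$. In particular, $Y_s$ is independent of $x_{s+1}-x_s$.

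**The two copies stay apart.** Define two fronts by $J_0'=J_0''=0$ and
$$J''_{s+1}=J''_s+\mathbf 1_{\{\ell(i_s)=J''_s+1\}},\qquad J'_{s+1}=J'_s+\mathbf 1_{\{D-\ell(i_s)=J'_s+1\}}.$$
By induction, $z_s''$ is supported on the cells of factors of level at most $J_s''$. Indeed, a factor of level at least $J_s''+2$ receives only zero inputs in this copy and changes nothing. Thus $\xi_s''\ne0$ implies $\ell(i_s)\le J''_{s+1}$. Symmetrically, $\xi_s'\ne0$ implies $D-\ell(i_s)\le J'_{s+1}$.

On the event $\mathcal A:=\{J_T'+J_T''<D\}$, the two increments are never both nonzero before time $T$. Therefore
$$|\xi_s'|\le|x_{s+1}-x_s|\qquad\text{on }\mathcal A,\text{ for all }s<T. \tag{14}$$
Each front advances with conditional probability at most $4/n$ per step. Markov's inequality gives
$$\mathbb P(\mathcal A^c)\le\frac{8T}{nD}\le\frac{32T}{n(n-1)}\le\frac12.$$

**Bounding the rate.** Let $\beta:=\sqrt{1-\rho}$. The assumed bounds give $C\ge1$ (take $t=0$), and
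$$\mathbb E|x_{s+1}-x_s|\le2\sqrt C\beta^s,\qquad\mathbb E|Y_s|\le\sqrt C\beta^{T-s-1}.$$
By (13), (14) and independence, $\mathbb E[|x_T|\mathbf 1_{\mathcal A}]\le2CT\beta^{T-1}$.

The optimum of $\mathcal P(e_j)$ is $-1$, so $1\le|x_T|+|x_T-x^*|$. Taking expectations on $\mathcal A$,
$$\frac12\le2CT\beta^{T-1}+\sqrt C\beta^T\le3CT\,e^{-\rho(T-1)/2}.$$
Since $T\ge2$ for $n\ge12$, this rearranges to $\rho\le2\log(6CT)/(T-1)$. ∎
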